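# The Leading Constant of Over-the-Air Subgradient Learning at Low SNR: Lower Bounds and Nearly Matching Step Sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the SGMA algorithm of Gez and Cohen, $N$ nodes send analog subgradients to a parameter server (PS) over a fading multiple access channel. When the receiver noise, of total power $\sigma^2$, dominates, the guaranteed error after $k$ rounds is $R\sigma/\sqrt{k}$ for convex Lipschitz losses with a minimizer within distance $R$. With a ridge penalty of strength $\mu$, it is $2\sigma^2/(\mu k)$. We determine to within 1.3% how far the constants 1 and 2 can be lowered if the nodes keep transmitting as in SGMA. As the dimension and $N$ tend to infinity, and for $k$ large compared with the inverse signal-to-noise ratio (SNR), no adaptive or randomized server achieves constants below 0.657 and 0.582. Conversely, in every dimension, SGMA with geometric weights and a short averaging phase achieves 0.666 and 0.587 when the SNR is low and $N$ and $k$ are large. Thus, under Gaussian noise, the classical constants of the stochastic subgradient method are not optimal, and the constant $1/2$ of quadratic problems is not attainable.

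**INDEX TERMS** Over-the-air (OTA) computation, subgradient methods, minimax lower bounds, Langevin diffusion.

## I. INTRODUCTION

We study a network in which a PS seeks a minimizer $\theta^*$ of

$$F(\theta)=\frac1N\sum_{n=1}^N f_n(\theta),\qquad \theta\in\mathbb R^d. \tag{1}$$

The loss $f_n$ is convex, possibly non-differentiable, and known only to node $n$. In each round the PS broadcasts a model and receives a faded, noisy sum of local subgradients.

### A. LEARNING WITH OTA COMPUTATION

Building on [2], Gez and Cohen [1] proposed Sub-Gradient-descent Multiple Access (SGMA) for this problem. With unit mean channel gain and tuned steps, their bounds are

$$\frac{2\tilde M^2}{\mu(k+1)}\quad\text{and}\quad\frac{R\tilde M}{\sqrt k},\qquad\text{where }\ \tilde M^2=M^2+\frac{\sigma_h^2}{N}M^2+\frac{d\sigma_w^2}{E_NN^2}, \tag{2}$$

for strongly convex and convex objectives, respectively. The three terms of $\tilde M^2$ come from the subgradients, the fading, and the receiver noise. The proofs control an average of the iterates or the best iterate. The constants agree with the classical ones [3], [4].

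When the first term dominates, the convex bound is sharp for deterministic methods in high dimension [5]. We consider the opposite case, in which the last term dominates. It arises under the scaling $E_N=N^{\epsilon-2}$ of [1] whenever $d\gg N^{\epsilon}$. It is also the regime in which (2) certifies a given accuracy with the smallest energy budget $kE_N$. The orders in (2) are optimal there, so the remaining question concerns the constants.

### B. MAIN RESULTS

First, we prove lower bounds with constants

$$\sqrt{\ln 3-\tfrac23}>0.657\quad\text{(convex)},\qquad \tfrac{40}{9}\left(\ln\tfrac74-\tfrac37\right)>0.582\quad\text{(strongly convex)}.$$

They hold for every server that uses the SGMA uplink, as $d,N\to\infty$, when $k$ is large compared with the inverse SNR. The hard losses are circular cones around a hidden axis.

Second, we attain the constants 0.666 and 0.587 in every dimension, at low SNR and for large $N$ and $k$. Only the step sizes and the output rule of SGMA change. The proof uses the fact that the noise is Gaussian. A variance bound alone would not suffice (Section VI).

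### C. OTHER RELATED WORK

Lower bounds of the right order are known for stochastic convex optimization [6], for optimization over Gaussian channels [7], [8], and, up to logarithms, for isotropic noise [9]. They reduce optimization to mean estimation and do not identify the leading constant. Gaussian mean estimation gives the constant $1/2$ in the strongly convex case. Iterate averaging achieves at most $1/2$ asymptotically on each fixed, sufficiently smooth objective [10]. Theorem 1 shows that no method does so uniformly over our class.

Exact last-iterate analyses are available for noiseless subgradient methods [11] and for proximal stochastic gradient descent under a variance bound [12]. The optimal failure exponent under sub-Gaussian noise is found in [13]. To our knowledge, neither constant in (2) had been lowered for Gaussian noise.

Several ideas in our proofs are borrowed. Tracking the overlap with a hidden vector resembles the query lower bounds of [14] and the state evolution of [15]. The view of Langevin dynamics as convex optimization over probability laws is developed in [16], [17]. Our dimensional inequality is the Bakry–Émery calculation [18], as used for entropy power in [19]. The Lyapunov function in the convex case is classical for gradient flows [16], and its noiseless constant $1/4$ is that of the proximal point method [20]. Geometric step sizes have been studied in other settings, for example in [21].

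## II. SYSTEM MODEL AND PROBLEM STATEMENT

In round $j=0,\dots,k-1$, the PS broadcasts $\theta_j$ and observes

$$v_j=\frac1N\sum_{n=1}^N h_{n,j}\,g_n(\theta_j)+w_j,\qquad w_j\sim\mathcal N\!\left(0,\frac{\sigma^2}{d}I_d\right),\qquad \sigma^2=\frac{d\sigma_w^2}{E_NN^2}. \tag{3}$$

Here $g_n$ is a measurable selection of subgradients of $f_n$, which is part of the instance. The gains are i.i.d. with variance $\sigma_h^2$, and we rescale so that their mean is 1. All gains and noise vectors are independent.

The losses have the form

$$f_n(\theta)=\ell_n(\theta)+\frac\mu2\|\theta\|^2,$$

where each $\ell_n$ is convex and $M$-Lipschitz on $\mathbb R^d$. In the *strongly convex case*, $\mu>0$. In the *convex case*, $\mu=0$ and $F$ has a minimizer with $\|\theta^*\|\le R$.

A *server rule* chooses each $\theta_j\in\mathbb R^d$, and finally an output $\hat\theta$, as a measurable function of the earlier observations and a random seed. It knows all the parameters above. The minimax error is

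$$\mathcal R=\inf_{\text{server rules}}\ \sup_{\text{instances}}\ \big(\mathbb E[F(\hat\theta)]-F(\theta^*)\big).$$

The upper bounds are stated in terms of

$$\gamma=\frac M\sigma+\frac{\sigma_h}{\sqrt N}+\frac1k,$$

which is small when the SNR $M^2/\sigma^2$ is low and $N$ and $k$ are large.

## III. SGMA WITH GEOMETRIC WEIGHTS

Assume $\gamma\le1/64$. Fix $q\in[1/4,1]$ and define

$$H=\frac{\ln(1/q)}{1-q},\qquad \delta=\gamma^{1/3},\qquad L=\lceil\delta k\rceil,\qquad T=k-L,$$

with $H=1$ when $q=1$. The first $T$ rounds use the weights

$$\beta_j=\beta\lambda^j,\qquad \lambda=q^{1/T},\qquad s_j=\sum_{i<j}\beta_i .$$

The initial weight $\beta$ and a scale function $A$ are chosen as follows:

$$\begin{aligned}&\text{strongly convex case:}&&\beta=1,&&A(s)=\mu(\beta+s);\\&\text{convex case:}&&\beta=\frac{R}{\sigma\sqrt T}\sqrt{\frac{4H}{8q+H}},&&A(s)=1.\end{aligned} \tag{4}$$

**Algorithm 1** SGMA With Geometric Weights

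1. Set $\theta_0=0$.
2. For $0\le j<T$, set $\theta_{j+1}=\theta_j-\alpha_jv_j$ with $\alpha_j=\beta_j/A(s_{j+1})$.
3. For $T\le j<k$, use the same update with $\alpha_j=\delta\alpha_{T-1}$.
4. Output $\hat\theta=\frac1L\sum_{j=T}^{k-1}\theta_j$.

For $q=1$, the first phase uses the harmonic or constant steps considered in [1].

### A. COMMUNICATION TIME AND COMPUTATIONAL COMPLEXITY

The nodes act exactly as in SGMA. A round takes $d$ uplink waveforms and $O(d)$ operations at the PS, which stores one additional vector for the average.

## IV. PERFORMANCE ANALYSIS

Below, $C$ is an absolute constant. Limits in $d$ and $N$ are taken with $k,\sigma,M,R,\mu$ and the fading law fixed. We state the strongly convex result first.

**Theorem 1:** Consider the strongly convex case.

(a) If $k\ge2\sigma^2/M^2$, then

$$\liminf_{d,N\to\infty}\mathcal R\ \ge\ \frac{40}{9}\left(\ln\frac74-\frac37\right)\left(1-\frac{\sigma^2}{kM^2}\right)\frac{\sigma^2}{\mu k}.$$

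(b) If $\gamma\le1/64$, then in every dimension Algorithm 1 satisfies

$$\mathbb E[F(\hat\theta)]-F(\theta^*)\le\left(\frac{H(4q+H)}{8}+C\gamma^{1/3}\right)\frac{\sigma^2}{\mu k}.$$

The proof appears in the Appendix. For $q=1/2$, the leading constant in (b) is $\frac12(1+\ln2)\ln2<0.587$. The two parts therefore differ by less than 0.8% as $\gamma\to0$ and $kM^2/\sigma^2\to\infty$. We now turn to the convex case.

**Theorem 2:** Consider the convex case.

(a) If $k\ge2\sigma^2/M^2$, then

$$\liminf_{d,N\to\infty}\mathcal R\ \ge\ \sqrt{\ln3-\frac23}\ \frac{R\sigma}{\sqrt k}.$$

(b) If $\gamma\le1/64$, then in every dimension Algorithm 1 satisfies

$$\mathbb E[F(\hat\theta)]-F(\theta^*)\le\left(\frac{\sqrt{H(8q+H)}}{4}+C\gamma^{1/3}\right)\frac{R\sigma}{\sqrt k}.$$

This proof is also in the Appendix. For $q=0.3$, the leading constant in (b) is below 0.666, so the two parts differ by less than 1.3% as $\gamma\to0$.

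Some condition on $k$ is necessary in (a), since the output 0 already has error at most $MR$. The value $R\tilde M/(2\sqrt k)$ implied by the line after Eq. (43) of [1] retains only one of two equal terms. Part (a) shows that it is unattainable at low SNR.

## V. NUMERICAL VALUES

The table evaluates the leading constants. No simulation is involved.

| Bound | Strongly convex, in units of $\sigma^2/(\mu k)$ | Convex, in units of $R\sigma/\sqrt k$ |
|---|---|---|
| Guarantee (2) | 2 | 1 |
| Algorithm 1, $q=1$ | 5/8 | 3/4 |
| Algorithm 1, $q=0.5$ and $q=0.3$, respectively | 0.5868 | 0.6655 |
| Lower bound for every server rule | 0.5824 | 0.6572 |

Since $k/\sigma^2$ is proportional to $kE_N$, these constants determine the energy budget needed for a small target error. Relative to (2), Algorithm 1 saves 5.3 dB in the strongly convex case and 3.5 dB in the convex case. In the limit covered by the theorems, the further saving available to any server rule is below 0.04 dB and 0.11 dB, respectively.

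## VI. DISCUSSION

The lower bounds exceed those from mean estimation because a cone penalizes the distance from its axis linearly. A steeper cone also reveals its axis faster, and the constants balance these two effects.

The upper bounds depend on the distribution of the noise. Suppose instead that the PS receives $g(\theta)/\pi$ with probability $\pi=M^2/\sigma^2\le 1$, and 0 otherwise. This response is unbiased and has variance at most $\sigma^2$. Take the classical loss

$$M\max\{\theta^{(1)},\dots,\theta^{(m)},-R/\sqrt m\},$$

with ties broken toward the lowest index. A method that stays in the span of its responses has error at least $MR/\sqrt m$ until it receives $m$ nonzero ones. Taking $m$ slightly above $\pi k$, with $\pi k\to\infty$, forces the constant 1.

Our results have three limitations. They bracket the optimal constants without identifying them exactly. They do not settle intermediate SNR, or the minimax constant in fixed dimension. Finally, the lower bounds concern the uplink (3), and do not cover nodes that code or adaptively amplify their subgradients.

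## VII. CONCLUSION

For large networks and high-dimensional models at low SNR, the constants 2 and 1 in the SGMA guarantees can be lowered to 0.587 and 0.666 by changing the step sizes and the output rule. Over horizons long compared with the inverse SNR, no change at the PS lowers them below 0.582 and 0.657.

## APPENDIX

We begin with three lemmas shared by both cases. We then prove Theorem 2, followed by Theorem 1.

### A. LEARNING A HIDDEN AXIS

For a unit vector $\xi$ and $a,b>0$, define

$$p(\theta)=\langle\xi,\theta\rangle,\qquad r(\theta)=\|\theta-p(\theta)\xi\|,\qquad \ell_\xi(\theta)=-a\,p(\theta)+b\,r(\theta).$$

The function $\ell_\xi$ is convex and $\sqrt{a^2+b^2}$-Lipschitz. We select the subgradient $-a\xi+b(\theta-p\xi)/r$ when $r>0$, and $-a\xi$ when $r=0$. It has the form

$$g(\theta)=-B\xi+B'\theta,\qquad |B|\le a+b|p|/r, \tag{5}$$

where $B,B'$ depend only on $p(\theta)$ and $\|\theta\|$, and $|p|/r$ is read as 0 when $r=0$. The form (5) is preserved if we add a ridge penalty. It is also preserved if we truncate $\ell_\xi$ from below by a constant and select $g=0$ on the truncated set.

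**Lemma 1:** Let $\xi$ be uniform on the unit sphere, and let every node use the same subgradient, of the form (5). Suppose $\nu>0$ satisfies

$$\frac{2}{b^2}\left(\ln\frac1{1-\omega}-\omega\right)>\frac{k}{\sigma^2},\qquad \omega=\frac{b\nu}{a+b\nu}. \tag{6}$$

Then $\mathbb P\big(|p(\hat\theta)|\le\nu\,r(\hat\theta)\big)\to1$ as $d,N\to\infty$, uniformly over server rules.

*Proof:* Take any sequence of rules, and write $\theta_k=\hat\theta$. Let $U_j$ be the span of $\theta_0,v_0,\dots,\theta_{j-1},v_{j-1}$, and let $U_j^+=U_j+\mathbb R\theta_j$. Let $z_j$ and $z_j^+$ be the components of $\xi$ orthogonal to these subspaces. Since $\theta_j\in U_j^+$, we have $p(\theta_j)^2\le(1-\|z_j^+\|^2)\|\theta_j\|^2$. Equivalently,

$$|p(\theta_j)|\le\sqrt{J_j}\;r(\theta_j),\qquad J_j=\|z_j^+\|^{-2}-1. \tag{7}$$

*Effect of a query.* Condition on the seed, the gains, and $v_0,\dots,v_{j-1}$. By (3) and (5), the likelihood depends on $\xi$ only through $\langle\xi,\theta_i\rangle$ and $\langle\xi,v_i\rangle$ for $i<j$. Hence, given also the projection of $\xi$ on $U_j$, the vector $z_j$ is uniform on a sphere in $U_j^\perp$. The query $\theta_j$ is fixed under this conditioning, so

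$$0\le\mathbb E\big[\|z_j\|^2-\|z_j^+\|^2\big]\le\frac1{d-2k}. \tag{8}$$

*Effect of a response.* Put $z=z_j^+$ and $\bar h=\frac1N\sum_nh_{n,j}$. Let $w$ be the component of $w_j$ orthogonal to $U_j^+$. The corresponding component of $v_j$ is $w-\bar hBz$. Projecting $z$ away from this vector gives

$$\|z_{j+1}\|^{-2}=\frac{\|w-\bar hBz\|^2}{\|z\|^2\|w\|^2-\langle z,w\rangle^2}. \tag{9}$$

The noise $w_j$ is independent of $\xi$ and $U_j^+$. Therefore $\|w\|^2\to\sigma^2$ and $\langle z,w\rangle\to0$ in probability. Also, $\bar h\to1$ in probability.

Suppose $J_j$ is bounded in probability. By (5) and (7), $|B|\le a+b\sqrt{J_j}$. Then (8) and (9) give

$$J_{j+1}\le J_j+\frac{(a+b\sqrt{J_j})^2}{\sigma^2}+o_{\mathbb P}(1).$$

By (8), $J_0=o_{\mathbb P}(1)$. Induction yields $J_j\le x_j+o_{\mathbb P}(1)$ for $j\le k$, where $x_0=0$ and $x_{j+1}=x_j+(a+b\sqrt{x_j})^2/\sigma^2$.

Let $\Psi(x)=\int_0^x(a+b\sqrt t)^{-2}dt$. The integrand is decreasing, so $\Psi(x_{j+1})-\Psi(x_j)\le1/\sigma^2$, and hence $\Psi(x_k)\le k/\sigma^2$. The left side of (6) equals $\Psi(\nu^2)$. Thus $x_k<\nu^2$, and (7) with $j=k$ proves the lemma. ∎

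### B. COMPARISON WITH A DIFFUSION

Let $S=s_T$, and define

$$\tau(s)=\frac{\sigma^2\big(\beta-(1-\lambda)s\big)}{1+\lambda},\qquad \tau_0=\tau(0).$$

This function is affine and satisfies $\tau(s_j)=\sigma^2\beta_j/(1+\lambda)$. Consequently,

$$2\int_{s_j}^{s_{j+1}}\tau\,ds=\sigma^2\beta_j^2,\qquad \tau(S)=q\tau_0,\qquad \int_0^S\frac{ds}{\tau}=\frac{SH}{\tau_0}. \tag{10}$$

We also have

$$\frac{\beta T}{H}\le S\le\beta T,\qquad \lambda=1-O(\gamma),\qquad \tau_0=\frac{\sigma^2\beta}{2}\big(1+O(\gamma)\big),\qquad T\ge(1-2\delta)k\ge\frac k2, \tag{11}$$

with absolute implied constants. The lower bound on $S$ follows by comparison with $\beta T\int_0^1q^x\,dx$.

Let $W$ be a continuous centered Gaussian process with independent increments, $W_0=0$, and covariance rate $2\tau(s)I_d/d$. By (10), we may realize the receiver noise of the first phase as $\beta_jw_j=W_{s_{j+1}}-W_{s_j}$.

Let $\ell=\frac1N\sum_n\ell_n$, and fix $\varepsilon>0$. Convolution with a narrow Gaussian gives a convex, $M$-Lipschitz function $\tilde\ell$ with $\ell\le\tilde\ell\le\ell+\varepsilon$ and bounded derivatives of every positive order. Put $\tilde F=\tilde\ell+\frac\mu2\|\cdot\|^2$. Define $X$ on $[0,S]$ by

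$$d\big(A(s)X_s\big)=-\nabla\tilde\ell(X_s)\,ds-dW_s,\qquad A(0)X_0\sim\mathcal N\!\left(0,\frac{\beta\tau_0}{d}I_d\right), \tag{12}$$

with $X_0$ independent of $W$ and the channel. Set

$$\Phi(s)=\mathbb E[\tilde F(X_s)]-\tilde F(\theta^*).$$

A dot will denote $d/ds$. In both cases of (4), $\dot A=\mu$.

**Lemma 2:** Let $\bar\alpha=\beta/A(S)$. Then

$$\mathbb E[F(\hat\theta)]-F(\theta^*)\le\Phi(S)+C\delta\sigma^2\bar\alpha+o(1)\qquad\text{as }\varepsilon\to0.$$

*Proof:* Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

*Moment bounds.* Decompose $v_j=\mu\theta_j+y_j+w_j$ and $y_j=G_j+\zeta_j$, where $G_j\in\partial\ell(\theta_j)$ and $\zeta_j=\frac1N\sum_n(h_{n,j}-1)g_n(\theta_j)$. The vectors $\zeta_j+w_j$ are martingale differences, and

$$\|\zeta_j\|_{L^2}\le\frac{\sigma_h}{\sqrt N}\big(M+\|\mu\theta_j\|_{L^2}\big).$$

Since $0\le\mu\alpha_i\le1$, we can write $\mu\theta_j=-\sum_{i<j}c_i(y_i+w_i)$ with deterministic $c_i\ge0$ and $\sum_ic_i\le1$. If $\|\mu\theta_i\|_{L^2}\le2\sigma$ for all $i<j$, then $\|\mu\theta_j\|_{L^2}\le M+\sigma\sqrt{1+9\gamma^2}\le2\sigma$. By induction, in both phases,

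$$\|\mu\theta_j\|_{L^2}\le2\sigma,\qquad\|y_j\|_{L^2}\le3\gamma\sigma,\qquad\|v_j\|_{L^2}\le4\sigma. \tag{13}$$

*First phase.* The update is equivalent to

$$A(s_{j+1})\theta_{j+1}=A(s_j)\theta_j-\beta_j(y_j+w_j).$$

For $s\in[s_j,s_{j+1}]$, let

$$D_s=A(s_j)\theta_j-(s-s_j)y_j-(W_s-W_{s_j})-A(s)X_s .$$

The noise cancels, so $D$ is absolutely continuous on $[0,S]$, with $\dot D_s=\nabla\tilde\ell(X_s)-y_j$. Moreover,

$$D_s=A(s)(\theta_j-X_s)+\Delta_s,\qquad \Delta_s=-(s-s_j)(\mu\theta_j+y_j)-(W_s-W_{s_j}).$$

By (13), $\|\dot D_s\|_{L^2}\le4\gamma\sigma$ and $\|\Delta_s\|_{L^2}\le4\beta\sigma$. The gains of round $j$ are independent of $(\theta_j,X_s)$. The subgradient inequalities for $\ell$ and $\tilde\ell$ therefore give

$$\mathbb E\langle\dot D_s,\theta_j-X_s\rangle=\mathbb E\langle\nabla\tilde\ell(X_s)-G_j,\theta_j-X_s\rangle\le\varepsilon .$$

It follows that $\frac{d}{ds}\mathbb E\|D_s\|^2\le32\gamma\sigma^2\beta+2A(S)\varepsilon$. Initially, $\mathbb E\|D_0\|^2=\beta\tau_0\le\gamma k\sigma^2\beta^2$. Integrating and dividing by $A(S)^2$, we obtain

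$$\mathbb E\|\theta_T-X_S\|^2\le33\gamma k\sigma^2\bar\alpha^2+o(1). \tag{14}$$

*Second phase.* Its step size $\eta$ lies in $[q\delta\bar\alpha,\delta\bar\alpha]$. Its channel variables are independent of $(\theta_T,X_S)$. Thus, for $T\le j<k$,

$$\mathbb E\|\theta_{j+1}-X_S\|^2\le\mathbb E\|\theta_j-X_S\|^2-2\eta\,\mathbb E[F(\theta_j)-F(X_S)]+16\eta^2\sigma^2 .$$

Sum over $j$, and use convexity, (14), $L\ge\delta k$, and $\gamma=\delta^3$. This gives

$$\mathbb E[F(\hat\theta)-F(X_S)]\le\frac{\mathbb E\|\theta_T-X_S\|^2}{2\eta L}+8\eta\sigma^2\le C\delta\sigma^2\bar\alpha+o(1).$$

Finally, $\mathbb E[F(X_S)]-F(\theta^*)\le\Phi(S)+\varepsilon$. ∎

### C. DIFFERENTIAL INEQUALITIES

Let $\rho_s$ be the density of $X_s$, and let $u=\tau/A$. Define the velocity field

$$V=-\nabla\tilde F-\frac ud\nabla\ln\rho_s .$$

With $V$ evaluated at $X_s$, put

$$P=\mathbb E\|X_s-\theta^*\|^2,\qquad Q=\mathbb E\langle X_s-\theta^*,V\rangle,\qquad I=\mathbb E\|V\|^2,\qquad \chi=\frac1d\,\mathbb E[\operatorname{div}V].$$

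**Lemma 3:** On $[0,S]$,

$$\Phi+\frac\mu2P+Q\le u, \tag{15}$$

$$A\dot P=2Q,\qquad A\dot\Phi=-I+u\chi, \tag{16}$$

$$\frac12A\dot I\le-\mu I-u\chi^2+A\dot u\,\chi. \tag{17}$$

*Proof:* We first check regularity. For each path of $W$, the map $X_0\mapsto X_s$ is a smooth diffeomorphism. Denote its inverse by $\Gamma$. The noise is additive and the drift has bounded derivatives. Grönwall's inequality therefore bounds each derivative of positive order of both maps, uniformly in the path and in $s$. Hence

$$\rho_s(x)=\mathbb E\big[\rho_0(\Gamma(x))\det\nabla\Gamma(x)\big]$$

is positive and smooth. Since $\rho_0$ is Gaussian, each spatial derivative of order $m$ satisfies

$$|\partial^m\rho_s(x)|\le C_m\,\rho_s(x)\,\mathbb E\big[(1+\|X_0\|)^m\mid X_s=x\big],$$

where $C_m$ may depend on the instance and on $\varepsilon$, but not on $s$ or $x$. Thus all spatial derivatives of $\psi=\ln\rho_s$ have moments of every order under $\rho_s$, uniformly in $s$. This justifies the differentiations and integrations by parts below.

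Integration by parts gives $Q=u-\mathbb E\langle\nabla\tilde F(X_s),X_s-\theta^*\rangle$. Strong convexity with parameter $\mu\ge0$ then gives (15).

The Fokker–Planck equation of (12) is $A\,\partial_s\rho=-\operatorname{div}(\rho V)$. With $\mathcal D=A\partial_s+V\cdot\nabla$, it follows that $A\frac{d}{ds}\mathbb E[\phi(s,X_s)]=\mathbb E[\mathcal D\phi]$ for the functions $\phi$ used here. This yields $A\dot P=2Q$. Since $\mathbb E\langle\nabla\psi,V\rangle=-d\chi$, it also yields

$$A\dot\Phi=\mathbb E\langle\nabla\tilde F,V\rangle=-I+u\chi.$$

For (17), note that $\mathcal D\psi=-\operatorname{div}V$. The matrix $\nabla V$ is symmetric because $V$ is a gradient. Therefore

$$\mathcal D(\partial_i\psi)=-\Delta V_i-\langle\nabla V_i,\nabla\psi\rangle=-\frac{\operatorname{div}(\rho\nabla V_i)}{\rho}.$$

From the definition of $V$,

$$\mathcal DV=-(\nabla^2\tilde F)V-\frac{A\dot u}{d}\nabla\psi-\frac ud\,\mathcal D\nabla\psi .$$

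Taking the inner product with $V$ and integrating by parts gives

$$\frac12A\dot I=-\mathbb E\langle V,(\nabla^2\tilde F)V\rangle+A\dot u\,\chi-\frac ud\,\mathbb E\|\nabla V\|_{\mathrm F}^2 .$$

Now $\nabla^2\tilde F\succeq\mu I_d$. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E\|\nabla V\|_{\mathrm F}^2\ge\mathbb E[(\operatorname{div}V)^2]/d\ge d\chi^2$. This proves (17). ∎

### D. PROOF OF THEOREM 2

*Part (a).* Choose $a>0$ with $a^2<(\ln3-\frac23)\sigma^2/k$, and set $b=\sqrt2\,a$ and $\nu=\sqrt2$. Then $\omega=2/3$, and (6) holds. Give every node the loss

$$f=\max\{0,\ aR+\ell_\xi\}.$$

It is $M$-Lipschitz because $a^2+b^2<1.3\,\sigma^2/k\le M^2$. Its minimum is $f(R\xi)=0$.

On the event in Lemma 1, $\ell_\xi(\hat\theta)\ge0$, so $f(\hat\theta)\ge aR$. The error averaged over $\xi$ is thus at least $(1-o(1))aR$, and so is the worst-case error. Letting $a$ increase to its upper limit proves (a).

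*Part (b).* Here $A=1$ and $u=\tau$. Define

$$\mathcal E(s)=s\Phi+\frac{s^2}{2}I+\frac12P .$$

Apply Lemma 3 and maximize over $\chi$:

$$\dot{\mathcal E}\le\tau+s(\tau+s\dot\tau)\chi-s^2\tau\chi^2\le\tau+\frac{(\tau+s\dot\tau)^2}{4\tau}=\frac{d}{ds}(s\tau)+\frac{\tau_0^2}{4\tau}.$$

The last equality uses $\tau+s\dot\tau=2\tau-\tau_0$. By (10),

$$\mathcal E(S)\le\frac{P(0)}2+S\tau_0\left(q+\frac H4\right).$$

At time $S$, (15) and $|Q|\le\sqrt{PI}$ give

$$S\Phi\le Sq\tau_0+\frac{S^2}{2}I+\frac12P .$$

Adding $S\Phi$ to both sides shows that $2S\Phi(S)\le Sq\tau_0+\mathcal E(S)$. Since $P(0)\le R^2+\beta\tau_0$, (11) yields

$$\Phi(S)\le\frac{R^2+\beta\tau_0}{4S}+\tau_0\left(q+\frac H8\right)\le\frac{R^2H}{4\beta T}+\frac{\sigma^2\beta(8q+H)}{16}\big(1+O(\gamma)\big).$$

With $\beta$ from (4), each of the two leading terms equals $\frac18\sqrt{H(8q+H)}\,R\sigma/\sqrt T$. Also, $\sigma^2\bar\alpha=O(R\sigma/\sqrt k)$. Apply Lemma 2, let $\varepsilon\to0$, and use $T\ge(1-2\delta)k$. This proves (b). ∎

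### E. PROOF OF THEOREM 1

*Part (a).* Choose positive $a,b,\nu$ with

$$a^2=\frac34M^2,\qquad b^2<2\left(\ln\frac74-\frac37\right)\frac{\sigma^2}{k},\qquad \nu=\frac{3a}{4b}.$$

Then $\omega=3/7$, and (6) holds. Put $x=b^2/a^2$, so that $x\le0.35\,\sigma^2/(kM^2)<1/3$. In particular, $a^2+b^2\le M^2$ and $a\nu\ge b$. Give every node the loss

$$f=\ell_\xi+\frac\mu2\|\cdot\|^2,$$

whose value at $a\xi/\mu$ is $-a^2/(2\mu)$.

On the event in Lemma 1, we have $p(\hat\theta)\le\nu\|\hat\theta\|/\sqrt{1+\nu^2}$ and $r(\hat\theta)\ge\|\hat\theta\|/\sqrt{1+\nu^2}$. Hence

$$f(\hat\theta)\ge-\frac{a\nu-b}{\sqrt{1+\nu^2}}\|\hat\theta\|+\frac\mu2\|\hat\theta\|^2\ge-\frac{(a\nu-b)^2}{2\mu(1+\nu^2)} .$$

The error on this event is therefore at least

$$\frac{a^2+2ab\nu-b^2}{2\mu(1+\nu^2)}=\frac{20b^2}{9\mu}\cdot\frac{1-2x/5}{1+16x/9}\ge\frac{20b^2}{9\mu}(1-2.2x)\ge\frac{20b^2}{9\mu}\left(1-\frac{\sigma^2}{kM^2}\right).$$

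Average over $\xi$, let $d,N\to\infty$, and then let $b$ increase to its upper limit. This proves (a).

*Part (b).* Since $A$ and $\tau$ are affine, $K=-A^2\dot u=\mu\tau-A\dot\tau$ is constant. Its value at $s=0$ is $\mu\tau_0(2-\lambda)$. By (17),

$$\frac{d}{ds}\left(\frac{A^2I}{2}\right)\le-\tau\chi^2-K\chi\le\frac{K^2}{4\tau}.$$

The initial law in (12) has covariance $u(0)I_d/(\mu d)$. Thus $V=-\nabla\tilde\ell$ at $s=0$, and $I(0)\le M^2$. By (10),

$$\frac{A(S)^2I(S)}{2}\le\frac{\mu^2\beta^2M^2}{2}+\frac{\mu^2\tau_0(2-\lambda)^2SH}{4}.$$

Inequality (15) implies

$$\Phi\le u+\sqrt{PI}-\frac\mu2P\le u+\frac{I}{2\mu}.$$

Using $A(S)\ge\mu S$, $M\le\sigma$, and (11), we conclude that

$$\Phi(S)\le\frac{\tau_0}{\mu S}\left(q+\frac{(2-\lambda)^2H}{4}\right)+\frac{\beta^2M^2}{2\mu S^2}\le\left(\frac{H(4q+H)}{8}+O(\gamma)\right)\frac{\sigma^2}{\mu T}.$$

Also, $\sigma^2\bar\alpha=O(\sigma^2/(\mu k))$. Apply Lemma 2, let $\varepsilon\to0$, and use $T\ge(1-2\delta)k$. This proves (b). ∎
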